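# Randomized Algorithms for a Stochastic Fleet Composition Problem: The Asymptotic Number of Cost Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic fleet composition problem of Loxton, Lin, and Teo, in which at most $p_{\max}$ vehicles of $m$ types are bought so as to minimize expected cost. The cost of each type is a black box that can be evaluated at integers. Let $p_{\max}\ge 2m$ and $L=\log_2(p_{\max}/m)$. The best known methods work with marginal costs and use $O(mL)$ evaluations. We show that every exact method working only with marginal costs needs at least $2mL-4m$ evaluations in the worst case. We then give a randomized algorithm that always returns an optimal fleet and uses at most $(1/\log_2\varphi+o(1))mL\approx1.44\,mL$ evaluations in expectation as $m,L\to\infty$, where $\varphi=(1+\sqrt5)/2$. In the same limit, we prove that the least possible worst-case expected number of evaluations is $(\kappa+o(1))mL$. Here $\kappa\in[1,1/\log_2\varphi]$ is the corresponding constant for minimizing a single convex function; we do not determine its value.

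*Keywords:* Fleet Composition, Resource Allocation, Fibonacci Search, Random Sampling, Convex Optimization

## 1. Introduction

An organization that buys a vehicle fleet must balance the cost of idle vehicles against the cost of hiring when demand is high. If demand is uncertain, then pricing even one candidate fleet size requires computing an expectation. It is therefore natural to ask how many such computations are needed to find the best fleet.

Kirby [11] studied the problem for one vehicle type, and Loxton and Lin [12] treated several types with known demand. Loxton, Lin, and Teo [13] allowed random demand, with $m$ types and a limit $p_{\max}$ on the fleet size. Their algorithm combines dynamic programming with golden section search and uses $O(mp_{\max}\log p_{\max})$ expected cost evaluations.

The model in [13] is a separable convex resource allocation problem, for which better bounds are known. Suppose that $p_{\max}\ge2m$, and let $L=\log_2(p_{\max}/m)$. Improving on the greedy method [4], Frederickson and Johnson [5] and Hochbaum [6] obtained the bound $O(mL)$. Kaplan, Kozma, Zamir, and Zwick [9] refined this to $O(m+\sum_i\log(1+p_i^*))$, where $p^*$ is the optimal solution. These algorithms read the costs only through marginal costs. Ten Eikelder and van Amerongen [15] designed methods aimed specifically at saving evaluations and compared them numerically.

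The order $mL$ cannot be improved, so the remaining question is the leading constant. In this paper, we prove the following results for algorithms that always return an optimal fleet and access the costs through evaluations at integers.

- Among methods that use only marginal costs, randomized or not, the best worst-case count is $2mL+O(m)$ (Theorems 4.1 and 5.1).
- An explicit randomized algorithm uses at most
$$m\log_\varphi(p_{\max}/m)+O\big(m+m^{2/3}(\log(m+1))^{1/3}L\big)$$
evaluations in expectation (Theorem 4.2). As $m,L\to\infty$, this lowers the constant from $2$ to $1/\log_2\varphi<1.441$. No deterministic algorithm has a constant below $1/\log_2\varphi$ (Theorem 5.2).
- As $m,L\to\infty$, the optimal constant for randomized algorithms equals the optimal constant $\kappa$ for a single convex function (Corollary 5.1). To leading order, the fleet size constraint costs nothing.

We use scaling, as in [6, 7], and the sampling idea of Floyd and Rivest [3]. Random pivots have also been used for selection from sorted lists [1]. The main new tool is a variant of Kiefer's Fibonacci search [10] for a Lagrange multiplier that is only known to lie in an interval. It either keeps the full Fibonacci rate or shows that this interval contains many marginal costs.

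## 2. Problem Formulation

We use the model of [13]. There are $m$ vehicle types and $n$ periods. The demand $q_{ij}$ for type $i$ in period $j$ is a random variable on $\{0,\dots,N_i\}$. Let $\alpha_i$, $\beta_i$, and $\gamma_i>\beta_i$ be the fixed, variable, and hiring costs per period. Owning $p$ vehicles of type $i$ has expected cost
$$f_i(p)=n\alpha_ip+\beta_i\sum_{j=1}^nE\{\min(q_{ij},p)\}+\gamma_i\sum_{j=1}^nE\{\max(q_{ij}-p,0)\}.$$
The fleet composition problem is
$$\text{Minimize }\sum_{i=1}^mf_i(p_i)\quad\text{subject to}\quad\sum_{i=1}^mp_i\le p_{\max},\quad p_i\in\mathbb Z_{\ge0}.\tag{1}$$
The *marginal cost*
$$\Delta_i(k):=f_i(k+1)-f_i(k)=n\alpha_i-(\gamma_i-\beta_i)\sum_{j=1}^n\Pr(q_{ij}>k)\tag{2}$$
is non-decreasing in $k$, so $f_i$ is convex. Our algorithms use no other property of $f_i$.

An *evaluation* returns $f_i(k)$ for one type $i$ and one integer $k\ge0$. An algorithm knows $m$ and $p_{\max}$ and learns about the costs only through evaluations. We count evaluations and no other work. An algorithm is *exact* if it returns an optimal solution whatever its random choices. Let $R(m,p_{\max})$ be the infimum, over exact algorithms, of the worst-case expected number of evaluations.

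A *marginal-cost method* is an algorithm that sees only the numbers $\Delta_i(k)$ it requests. Each request is charged for the evaluations at $k$ and $k+1$, except those already made.

It is convenient to add a dummy type with $f_0\equiv0$, whose evaluations are free. Let $\nu=m+1$. For an integer budget $\xi\ge0$, consider
$$\text{Minimize }\sum_{i=0}^mf_i(x_i)\quad\text{subject to}\quad\sum_{i=0}^mx_i=\xi,\quad x_i\in\mathbb Z_{\ge0}.\tag{3}$$
Problem (1) is the case $\xi=p_{\max}$.

Throughout, $\log$ has base 2, $p_{\max}\ge2m$, and $L=\log(p_{\max}/m)$. For smaller $p_{\max}$, the greedy method already uses $O(m)$ evaluations. We write $|x|=\sum_ix_i$ and compare vectors componentwise. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

## 3. Preliminary Results

This section proves three facts about Problem (3), all classical in substance, and defines $\kappa$.

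For integers $0\le s<t$, give the segment $[s,t]$ of type $i$ the *key*
$$\sigma_i(s,t)=\Big(\frac{f_i(t)-f_i(s)}{t-s},\ i,\ s+t\Big).$$
Keys are compared lexicographically. By convexity,
$$\sigma_i(s,z)<\sigma_i(s,t)<\sigma_i(z,t),\qquad s<z<t.\tag{4}$$
The segment $[k,k+1]$ of type $i$ is called the *unit* $(i,k)$. By (4), the key of a segment lies between the keys of its first and last units.

Order all units by key, and call the first $\xi$ of them *selected*. The *greedy solution* $x(\xi)$ counts the selected units of each type. Thus $(i,k)$ is selected if and only if $x_i(\xi)>k$.

**Lemma 3.1.** *The vector $x(\xi)$ solves Problem (3). Moreover, for $y\in\mathbb Z_{\ge0}^\nu$:*

*(a) If $y\le x(\xi)$ or $y\ge x(\xi)$, then $x(\xi)$ can be computed from $y$ with at most $2\nu+2\big|\xi-|y|\big|$ evaluations.*

*(b) Whether $y=x(\xi)$ can be tested with at most $3\nu$ evaluations.*

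*(c) If $y\le x(\xi)$, then $x(\xi)-y$ is the greedy solution for the functions $f_i(y_i+\cdot)$ and budget $\xi-|y|$.*

*Proof.* The cost of a feasible vector is $\sum_if_i(0)$ plus the marginal costs of $\xi$ distinct units. The selected units minimize this sum.

For (a), repeatedly add the smallest of the units $(i,y_i)$, or repeatedly remove the largest of the units $(i,y_i-1)$ with $y_i>0$. This needs at most $\nu$ marginal costs initially and one per step. For (b), check that $|y|=\xi$ and that every unit $(i,y_i-1)$ with $y_i>0$ precedes every unit $(j,y_j)$. For (c), deleting selected units does not change the order of the others. □

**Lemma 3.2.** *If $\xi\ge1$, then $6\nu$ evaluations suffice to find an integer vector $\bar x\ge x(\xi)$ with $|\bar x|=2\nu\lceil\xi/\nu\rceil$.*

*Proof.* Let $h=\lceil\xi/\nu\rceil$. Greedily pick the first $2\nu$ units of the form $(i,kh)$, using at most $3\nu$ marginal costs. Suppose that $y_i$ of them have type $i$. Every unpicked unit of this form is preceded by all units $(j,k)$ with $k\le h(y_j-1)$. There are at least $h\sum_j(y_j-1)=h\nu\ge\xi$ of these. Hence $(i,hy_i)$ is not selected, and we may take $\bar x_i=hy_i$. □

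The next lemma is a proximity result of the kind used in [6, 7].

**Lemma 3.3.** *Let $h\ge1$ be an integer and $\xi'=\max(\lfloor\xi/h\rfloor-\nu,0)$. Let $z$ be the greedy solution for the functions $k\mapsto f_i(hk)$ and budget $\xi'$, and put $a_i=h\max(z_i-1,0)$. Then $a\le x(\xi)$ and $\xi-|a|\le3\nu h$.*

*Proof.* Suppose that $x_i(\xi)<a_i$. Then $z_i\ge2$, $\xi'>0$, and $(i,a_i)$ is not selected. For $j\ne i$, the definition of $z$ gives
$$\sigma_j(hz_j,hz_j+h)>\sigma_i(a_i,a_i+h).$$
By (4), the unit $(j,hz_j+h-1)$ comes after $(i,a_i)$, so $x_j(\xi)<hz_j+h$. Summing over all types gives $\xi<h(\xi'+\nu)\le\xi$, a contradiction. Finally, $|a|\ge h(\xi'-\nu)>\xi-(2\nu+1)h$. □

We now turn to a single function. For an integer $P\ge1$, let $r(P)$ be the infimum of the numbers $c$ with the following property: for every $P'\le P$, some randomized algorithm always finds the smallest minimizer of a convex function on $\{0,\dots,P'\}$, using at most $c$ evaluations in expectation. Clearly $r$ is non-decreasing.

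**Lemma 3.4.** *The limit $\kappa:=\lim_{P\to\infty}r(P)/\log P$ exists. Furthermore, $r(P)\ge\kappa(\log P-2)$ and $1\le\kappa\le1/\log\varphi$.*

*Proof.* Given a domain of length at most $PQ$, first find the smallest minimizer among the multiples of $Q$. By convexity, the overall smallest minimizer is within distance $Q$ of it. Hence $r(PQ)\le r(P)+r(2Q)$, so $s_j:=r(2^{j+1})$ is subadditive. By Fekete's lemma, $s_j/j$ converges to its infimum $\kappa$. The first two claims follow by monotonicity.

Fibonacci search [10] gives $r(P)\le\log_\varphi P+O(1)$. For the lower bound, let $z\in\{0,\dots,P\}$, and define $g_z(x)=P-x$ for $x\le z$ and $g_z(x)=2^xP$ for $x>z$. This function is convex with unique minimizer $z$. On this family, each evaluation has at most two possible outcomes. A binary tree with $P+1$ leaves has average depth at least $\log(P+1)$, so $\kappa\ge1$. □

## 4. Solving the Fleet Composition Problem

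### 4.1. A Deterministic Baseline

We first record what marginal costs can achieve. The rule in the proof is a folklore device for selection from sorted arrays.

**Theorem 4.1.** *A deterministic algorithm computes $x(\xi)$ from at most $m\log\max(1,\xi/m)+2m$ marginal costs of types $1,\dots,m$. In particular, it solves Problem (1) with at most $2mL+4m$ evaluations.*

*Proof.* Let $h$ be the largest power of two not exceeding $\max(1,\xi/m)$. For each type, search for $x_i=x_i(\xi)$ with questions "is $x_i>k$?". Ask about $k=h-1,2h-1,\dots$ until the answer is no, and then bisect. This takes $\lfloor x_i/h\rfloor+1+\log h$ questions.

Run these searches together. Each unfinished search has a pending unit $(i,k_i)$, whose marginal cost we request. Let $Y$ be the sum of the pending $k_i$ and of the $x_i$ already found.

If $Y<\xi$, then the smallest pending unit is selected, since otherwise $|x|\le Y<\xi$. If $Y\ge\xi$, then the largest pending unit is not selected, since otherwise $|x|>Y\ge\xi$. Thus some pending question can always be answered.

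The types $1,\dots,m$ require at most $\xi/h+m+m\log h$ marginal costs. This is at most $2m$ if $\xi<m$. Otherwise, put $v=\xi/(mh)\in[1,2)$ and use $v-\log v\le1$. □

### 4.2. Reduction to Bounded Budgets

Let $K\ge2$ be an integer. Suppose that a subroutine computes the greedy solution for all budgets up to $3\nu K$.

**Algorithm 4.1.** (Computes $x^*=x(p_{\max})$.)

1. Let $T\ge0$ be the least integer with $p_{\max}\le\nu K^{T+1}$. Set $h=K^T$ and $a=0$.
2. Set $\xi=p_{\max}-|a|$. Set $\xi'=\max(\lfloor\xi/h\rfloor-\nu,0)$ if $h>1$, and $\xi'=\xi$ if $h=1$.
3. Use the subroutine to find the greedy solution $z$ for the functions $k\mapsto f_i(a_i+hk)$ and budget $\xi'$.
4. If $h=1$, return $a+z$. Otherwise, add $h\max(z_i-1,0)$ to each $a_i$, divide $h$ by $K$, and go to Step 2.

**Lemma 4.1.** *Algorithm 4.1 returns $x^*$. It makes $T+1\le1+L/\log K$ calls, each with $\xi'\le3\nu K$, and*
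$$\sum_{\text{calls}}\log(1+\xi'/\nu)\le L+2T+1,\tag{5}$$
$$\sum_{\text{calls}}\sum_{i=1}^m\log(1+z_i)\le\sum_{i=1}^m\log(1+x_i^*)+3\nu(T+1).\tag{6}$$

*Proof.* By Lemmas 3.1(c) and 3.3, we have $a\le x^*$ and $\xi\le3\nu Kh$ at every visit to Step 2. This proves correctness and the bound on $\xi'$. The choice of $T$ gives $K^T\le p_{\max}/m$. The left side of (5) is at most
$$\log\Big(1+\frac{p_{\max}}{\nu K^T}\Big)+T\log(4K)=\log\Big(K^T+\frac{p_{\max}}\nu\Big)+2T\le L+1+2T.$$

For (6), consider one call and put $w=x^*-a$. Lemma 3.3 gives $z_i\le1+w_i/h$ when $h>1$, and $z=w$ when $h=1$. The function
$$\psi_h(v)=\frac{1+v/h}{1+v/(Kh)}$$
is increasing, and $w_i\le x_i^*$. Therefore
$$\log(1+z_i)\le1+\log\Big(1+\frac{w_i}{Kh}\Big)+\log\psi_h(x_i^*).$$
Since $|w|\le3\nu Kh$, concavity bounds the sum of the middle terms by $2\nu$. The product of $\psi_h(x_i^*)$ over $h=1,K,\dots,K^T$ telescopes and is at most $1+x_i^*$. □

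### 4.3. Fibonacci Search with an Uncertain Multiplier

Let $F_0=0$, $F_1=1$, and $F_k=F_{k-1}+F_{k-2}$. A *bracket of order $k\ge3$* for type $i$ is a segment $[a,b]$ of width $b-a=F_k$ such that $f_i$ is known at $a+F_{k-2}$ or at $a+F_{k-1}$.

Fix a bracket and two keys $\lambda^-\le\lambda^+$, allowing $\lambda^-=-\infty$ and $\lambda^+=+\infty$. Call a segment *low* if its key is below $\lambda^-$, *high* if its key is above $\lambda^+$, and *neutral* otherwise. Let $\ell$ be $a$ plus the number of low units in the bracket, and let $u$ be $b$ minus the number of high units in it. Then $u-\ell$ counts the neutral units.

By (4), every segment $[s,t]\subseteq[a,b]$ satisfies
$$\text{low}\Rightarrow\ell>s,\quad\text{not low}\Rightarrow\ell<t,\quad\text{high}\Rightarrow u<t,\quad\text{not high}\Rightarrow u>s.\tag{7}$$

**Algorithm 4.2.** (Shrinks a bracket of order $k\ge10$, or stalls.)

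1. Let $s=a+F_{k-2}$ and $t=a+F_{k-1}$, and evaluate $f_i$ at whichever point is missing. If $[s,t]$ is low, return $[s,b]$. If it is high, return $[a,t]$.
2. Evaluate $f_i$ at $z=s+F_{k-5}$.
   - If $[s,z]$ and $[z,t]$ are both neutral, set $y=z$ and go to Step 3.
   - If only $[z,t]$ is neutral, evaluate at $t+1$. If $[t,t+1]$ is not high, set $y=t$ and go to Step 3.
   - If only $[s,z]$ is neutral, evaluate at $s-1$. If $[s-1,s]$ is not low, set $y=s$ and go to Step 3.
   - In all remaining cases, return $[s,t]$.
3. Let $a'=y-F_{k-9}$ and $b'=y+F_{k-8}$. Evaluate at $a'-1$, $a'$, $b'$, and $b'+1$. If $[a'-1,a']$ is low and $[b',b'+1]$ is high, return $[a',b']$. Otherwise, *stall* and keep $[a,b]$.

**Lemma 4.2.** *Algorithm 4.2 has one of two outcomes:*

*(a) For some $j\in\{1,3,7\}$, it uses at most $j$ evaluations and returns a bracket of order $k-j$ that contains $[\ell,u]$ and lies in $[a,b]$.*

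*(b) It stalls after at most seven evaluations, and $b-a\le89(u-\ell)$.*

*Proof.* All points used lie in $[a,b]$, because $y\in[s,t]$ and $s-a=b-t=F_{k-2}\ge F_{k-8}+1$.

A segment returned in Step 1 contains $[\ell,u]$ by (7). It is a bracket of order $k-1$, with known point $t=s+F_{k-3}$ or $s=a+F_{k-2}$.

In Step 2, $[s,t]$ is neutral. By (4), $[s,z]$ is not high and $[z,t]$ is not low. If $[s,t]$ is returned, then one of $[s,z]$ and $[s-1,s]$ is low, and one of $[z,t]$ and $[t,t+1]$ is high. Hence $s\le\ell\le u\le t$. The segment $[s,t]$ is a bracket of order $k-3$ with known point $z$, and at most three evaluations were used.

In Step 3, $y$ is the right end of a segment that is not low and the left end of a segment that is not high. Thus $\ell<y<u$. If $[a',b']$ is returned, then it contains $[\ell,u]$ by (7). It is a bracket of order $k-7$ with known point $y$, and at most seven evaluations were used.

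If the algorithm stalls, then (7) gives $\ell<a'$ or $u>b'$, so $u-\ell>F_{k-9}$. Finally, $F_k=55F_{k-9}+34F_{k-10}\le89F_{k-9}$. □

We choose $\lambda^\pm$ by sampling, so that few units are neutral and stalls are rare. Put
$$\eta=(\nu^{-1}\ln\nu)^{1/3},\qquad S=\lceil2\eta\nu\rceil.$$
Then $\eta\le1\le\eta\nu$, $S\ge1/\eta$, and $2S\eta^2\ge4\ln\nu$.

**Algorithm 4.3.** (Computes $x(\xi)$ for $\xi\le3\nu2^\nu$.)

1. If $\xi=0$ or $\eta>1/5000$, go to Step 6. Otherwise, find $\bar x$ by Lemma 3.2. Let $k_i\ge3$ be least with $F_{k_i}\ge\bar x_i$. Evaluate $f_i(F_{k_i-2})$, and set $[a_i,b_i]=[0,F_{k_i}]$. Set $H=2\lceil\xi/\nu\rceil$.
2. Let $X$ be the set of units in the brackets, and let $W$ be its size. If $W>4\nu H$ or $\xi\notin[\,|a|,|b|\,]$, go to Step 6. If $H<400$, go to Step 5.
3. Put $\omega=(\xi-|a|)/W$. Draw $S$ units independently and uniformly from $X$, and sort their keys. Let $\lambda^-$ and $\lambda^+$ be the keys in positions $\lfloor(\omega-\eta)S\rfloor$ and $\lceil(\omega+\eta)S\rceil$. Positions below $1$ and above $S$ give $-\infty$ and $+\infty$.
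4. For each type, repeat Algorithm 4.2 while the width exceeds $H$, stopping at the first stall. Halve $H$ and go to Step 2.
5. Starting from $a$, add $\xi-|a|$ units greedily. If the result passes the test in Lemma 3.1(b), return it.
6. Compute $x(\xi)$ by Theorem 4.1.

**Lemma 4.3.** *Let $\xi\le3\nu2^\nu$ and $\Lambda=\log(1+\xi/\nu)$. Algorithm 4.3 always returns $x(\xi)$, and its expected number of evaluations is at most $\nu\Lambda/\log\varphi+O(\nu+\eta\nu\Lambda)$.*

*Proof.* Steps 5 and 6 ensure correctness. If $\xi=0$ or $\eta>1/5000$, the bound follows from Theorem 4.1, so assume otherwise. Call one execution of Steps 3 and 4 a *round*. There are at most $\Lambda\le\nu+2$ rounds.

Since $F_{k_i}\le2\bar x_i+2$, we initially have $W\le6\nu\lceil\xi/\nu\rceil=3\nu H$. By Lemma 4.2, the inequality $F_k\ge\varphi^{k-2}$, and concavity, all non-stalling calls together use at most
$$\sum_ik_i\le2\nu+\nu\log_\varphi(6\lceil\xi/\nu\rceil)\le\frac{\nu\Lambda}{\log\varphi}+O(\nu)\tag{8}$$
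evaluations. Step 1 uses $O(\nu)$ evaluations. So does Step 5, where $\xi-|a|\le W<1600\nu$.

In a given round, represent the ranks in $X$ of the sampled units as $\lceil WU_j\rceil$, with $U_1,\dots,U_S$ independent and uniform on $(0,1)$. Call the round *good* if the order statistics satisfy $|U_{(j)}-j/S|\le\eta$ for all $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], this fails with probability at most $2e^{-2S\eta^2}\le2\nu^{-4}$.

Suppose that a good round starts with $a\le x(\xi)\le b$. The selected units of $X$ are then its first $\omega W$ units. If $\lambda^-$ is finite, its rank in $X$ is at most $\omega W$. If $\lambda^+$ is finite, its rank is at least $\omega W$. Hence all low units of $X$ are selected and no high unit of $X$ is. Thus $\ell_i\le x_i(\xi)\le u_i$ for each type, and Lemma 4.2 preserves $a\le x(\xi)\le b$.

In this round, the ranks of the neutral units lie between $W(\omega-2\eta-1/S)$ and $W(\omega+2\eta+1/S)+1$. This also holds if either key is infinite. Their number $D$ therefore satisfies
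$$D\le6\eta W+2\le24\eta\nu H+2.$$
By Lemma 4.2(b), the stalled brackets have total width at most $89D$. Each is wider than $H$, so there are $O(\eta\nu)$ of them. The total width of all brackets after the round is at most
$$\nu H+89D\le\nu H+2136\eta\nu H+178\le2\nu H.$$
Hence the first test in Step 2 is passed after $H$ is halved.

By induction, if all rounds are good, then Step 6 is never reached, and each round spends $2S+O(\eta\nu)=O(\eta\nu)$ evaluations on sampling and stalls. Together with (8), this gives the stated bound for such runs.

Every run uses $O(\nu+\nu\Lambda)=O(\nu^2)$ evaluations, and the probability that some round is not good is $O(\nu^{-3})$. The remaining runs therefore add $O(1)$ to the expectation. □

**Theorem 4.2.** *For $p_{\max}\ge2m$, there is an exact randomized algorithm for Problem (1) whose expected number of evaluations, on every instance, is at most*
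$$m\log_\varphi\frac{p_{\max}}m+O\big(m+m^{2/3}(\log(m+1))^{1/3}L\big).$$

*Proof.* Run Algorithm 4.1 with $K=2^\nu$ and with Algorithm 4.3 as its subroutine. Then $T\le L/\nu$. By (5) and Lemma 4.3, the expected count is at most
$$\Big(\frac\nu{\log\varphi}+O(\eta\nu)\Big)(L+2T+1)+O(\nu(T+1))=\frac{mL}{\log\varphi}+O(\nu+\eta\nu L).\qquad\square$$

### 4.4. Attaining the Constant $\kappa$

Our second subroutine has a larger remainder term, but it can use any one-dimensional search. We first combine a nearly optimal search with the exponential search idea of [2].

**Lemma 4.4.** *For each $\epsilon>0$, some randomized algorithm always finds the smallest minimizer $y$ of a convex function on $\{0,\dots,b\}$, using at most $(\kappa+\epsilon)\log(1+y)+O_\epsilon(1)$ evaluations in expectation. The same holds for the largest minimizer.*

*Proof.* Choose an integer $J\ge2$ with $2/\log J\le\epsilon/2$. For $k<b$, the marginal cost at $k$ shows whether $y>k$. Find the first $j\ge1$ with $J^j\ge b$ or $y\le J^j$. Then $J^j\le J(1+y)$, so this takes at most $2j\le2+(\epsilon/2)\log(1+y)$ evaluations.

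Now search $\{0,\dots,\min(b,J^j)\}$, reflecting the function if the largest minimizer is wanted. By Lemma 3.4, this can be done with expected cost at most $(\kappa+\epsilon/2)\log J^j+O_\epsilon(1)$. □

**Algorithm 4.4.** (Computes $x(\xi)$ for $\xi\le3\nu\lceil\sqrt\nu\,\rceil$.)

1. If $\xi=0$, return $0$. Otherwise, find $\bar x$ by Lemma 3.2. Let $X=\{(i,k):0\le k<\bar x_i\}$ and $W=|\bar x|$.
2. Draw $\nu$ units independently and uniformly from $X$. Let $(i_0,k_0)$ be the $j$th smallest, where $j=\lceil\nu\xi/W\rceil$. Put $\lambda=\Delta_{i_0}(k_0)$.
3. Set $y_{i_0}=k_0+1$. For $i\ne i_0$, use Lemma 4.4 to minimize $f_i(k)-\lambda k$ on $\{0,\dots,\bar x_i\}$. Let $y_i$ be the largest minimizer if $i<i_0$ and the smallest if $i>i_0$.
4. Compute $x(\xi)$ from $y$ by Lemma 3.1(a).

**Theorem 4.3.** *For each $\epsilon\in(0,1]$ and $p_{\max}\ge2m$, there is an exact randomized algorithm for Problem (1) whose expected number of evaluations is at most*
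$$(\kappa+\epsilon)\sum_{i=1}^m\log(1+p_i^*)+O_\epsilon\Big(m+\frac{mL}{\log(m+1)}\Big),$$
*where $p_i^*=x_i(p_{\max})$ is the optimal solution it returns.*

*Proof.* In Algorithm 4.4, let $\rho$ be the rank of $(i_0,k_0)$ in $X$. The vector $y$ counts the first $\rho$ units of $X$ by type, and $x(\xi)$ counts the first $\xi$. Hence the two vectors are comparable, Step 4 is valid, and $\sum_i|y_i-x_i(\xi)|=|\rho-\xi|$.

Write $\rho=\lceil WU_{(j)}\rceil$, where $U_{(j)}$ is the $j$th smallest of $\nu$ independent uniform variables. Its mean $j/(\nu+1)$ is within $1/\nu$ of $\xi/W$, and its variance is at most $1/(4\nu)$. Since $W\le12\nu^{3/2}$,
$$E|\rho-\xi|\le1+W\Big(\frac1\nu+\frac1{2\sqrt\nu}\Big)=O(\nu).$$
Thus Steps 1, 2, and 4 use $O(\nu)$ evaluations in expectation. For Step 3, note that
$$\log(1+y_i)\le\log(1+x_i(\xi))+|y_i-x_i(\xi)|.$$
The expected count of Algorithm 4.4 is therefore at most $(\kappa+\epsilon)\sum_{i=1}^m\log(1+x_i(\xi))+O_\epsilon(\nu)$.

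Use this subroutine in Algorithm 4.1 with $K=\lceil\sqrt\nu\,\rceil$. Then $T\le2L/\log\nu$, and (6) completes the proof. □

When $p_{\max}$ is bounded by a fixed polynomial in $m$, the remainder is linear in $m$. In that range, Theorem 4.3 gives an evaluation bound of the form in [9] with leading constant $\kappa+\epsilon$.

## 5. Lower Bounds and Discussion

The hard instances below are fleet problems, obtained from the following lemma.

**Lemma 5.1.** *Let $g$ be convex on $\{0,\dots,P\}$, with marginal costs in $[-A,A]$, where $A>0$. There is a vehicle type with $n=1$, $\alpha=A$, $\beta=0$, and $\gamma=2A$ whose expected cost is $g(x)-g(P)+AP$ for $x\le P$ and $Ax$ for $x\ge P$.*

*Proof.* For $0\le k<P$, set $\Pr(q>k)=(A-g(k+1)+g(k))/(2A)$. These numbers are non-increasing and lie in $[0,1]$, so they define a demand on $\{0,\dots,P\}$. The expected cost is $Ax$ for $x\ge P$, and (2) gives the other values. □

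If $P\le p_{\max}/m$ and each type is built from a function with a unique minimizer, then these minimizers form the unique solution of Problem (1). An exact algorithm must find all of them. In the rest of this section, $P=\lfloor p_{\max}/m\rfloor\ge2$.

### 5.1. Marginal-Cost Methods

**Theorem 5.1.** *For $p_{\max}\ge2m$, every exact marginal-cost method, randomized or not, uses at least $2mL-4m$ evaluations in expectation on some instance.*

*Proof.* Build type $i$ from $|x-z_i|$ with $A=1$, where the $z_i$ are independent and uniform on $\{0,\dots,P\}$. A request for $\Delta_i(k)$ reveals only whether $z_i>k$. Fix the random choices and all other types. Let $N(z)$ be the number of evaluations of type $i$ when $z_i=z$.

At any time, the possible values of $z$ form an interval $\{a,\dots,b\}$, and no point strictly between $a$ and $b$ has been evaluated. Only requests with $a\le k<b$ are informative. We give weights to their answers as follows.

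- If $a<k<b-1$, the request costs two new evaluations. Give each answer weight $1/2$.
- If $k\in\{a,b-1\}$, give weight $1/4$ to each answer that determines $z$. If the other answer does not determine $z$, the request costs at least one new evaluation. Give that answer weight $3/4>2^{-1/2}$.

The weights at each request sum to at most one. The product of the weights on the path to $z$ is at least $2^{-N(z)/2}/4$. Hence $\sum_z2^{-N(z)/2}\le4$. By Jensen's inequality, the mean of $N(z)$ is at least $2\log(P+1)-4\ge2L-4$. Averaging over the fixed quantities and summing over the types proves the result. □

### 5.2. Deterministic Algorithms

The next argument is a discrete version of Kiefer's lower bound [10]. Witzgall [16] observed that convexity does not help in the worst case for one continuous variable.

**Theorem 5.2.** *For $p_{\max}\ge2m$, every exact deterministic algorithm uses at least $m\log_\varphi(p_{\max}/m)-4m$ evaluations on some instance.*

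*Proof.* An adversary treats each type separately. It maintains integers $a<c<b$, starting from $0,\lfloor P/2\rfloor,P$ with values $1,0,1$. Let $B=2P+2$. The $t$th evaluation at a new point $x\in(a,b)$ receives the value $g(c)\pm B^{-t}$. The better of $x$ and $c$ becomes the new $c$. The other is *retired at time $t$* and replaces the endpoint on its side. The points $0$ and $P$ are retired at time $0$.

Let $g$ be the linear interpolant of the assigned values. A point retired at time $t$ has height between $B^{-t}$ and $2B^{-t}$ above the current minimum. Thus, moving outward from $c$, each retired point is at least $P+1$ times as high as the previous one. Since gaps have length between $1$ and $P$, the absolute slopes do not decrease outward. Hence $g$ is convex, has unique minimizer $c$, and has slopes in $[-2,2]$.

Values outside $(a,b)$ never change, and $g(P)=1$. The adversary can therefore answer all evaluations consistently by Lemma 5.1 with $A=2$.

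Let $v=c-a$, $w=b-c$, and $\Psi(v,w)=\max\{v,w,\varphi\min(v,w)\}$. By symmetry, suppose that $x=c+d$ with $0<d<w$. The adversary chooses between the gaps $(v,d)$ and $(d,w-d)$. We have $\Psi(v,d)\ge v$. We also have $\Psi(d,w-d)\ge w/\varphi$, because if both parts are below $w/\varphi$, then both exceed $w/\varphi^2$. Since $\max(v,w/\varphi)\ge\Psi(v,w)/\varphi$, the adversary can ensure that each evaluation divides $\Psi$ by at most $\varphi$.

The algorithm cannot stop unless $v=w=1$. Otherwise, one further hypothetical evaluation would produce a consistent instance with a different minimizer. So $\Psi$ must fall from at least $P/2\ge p_{\max}/(4m)$ to $\varphi$. This takes at least $\log_\varphi(p_{\max}/m)-4$ evaluations per type. □

### 5.3. Randomized Algorithms

The last bound uses the standard direct-sum argument of query complexity; see [8].

**Theorem 5.3.** *For $p_{\max}\ge2m$, we have $R(m,p_{\max})\ge m(r(P)-1)\ge\kappa mL-6m$.*

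*Proof.* Let $0\le c<r(P)$. For some $P'\in\{1,\dots,P\}$, no error-free search for the smallest minimizer on $\{0,\dots,P'\}$ has expected cost at most $c$ on every convex function.

We first pass to a finite family. A randomized search assigns to each history of distinct evaluations a probability vector on the finitely many possible actions. These assignments form a product of simplices, which is compact. For a fixed function, only finitely many histories can occur. Hence the searches that are error-free and have expected cost at most $c$ on that function form a closed set. These closed sets have empty intersection, so the same is true for some finite family $\mathcal G$ of functions.

There are only finitely many deterministic behaviours on $\mathcal G$. By the minimax theorem, there is a distribution $\mu$ on $\mathcal G$ under which every deterministic search that is correct on $\mathcal G$ has mean cost at least $c$.

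Choose $\delta>0$ so small that, for each $g\in\mathcal G$, the smallest minimizer of $g$ is the unique minimizer of $g(x)+\delta x$. Apply Lemma 5.1 to these perturbed functions with a common $A$, and draw the $m$ types independently from $\mu$.

Take any exact algorithm, and fix its random choices and all types except $i$. With one extra evaluation, at $P'$, it becomes a deterministic search that is correct on $\mathcal G$. It therefore evaluates type $i$ at least $c-1$ times on average. Summing over $i$ and letting $c\to r(P)$ gives the first inequality. The second follows from Lemma 3.4, since $\log P\ge L-1$ and $3\kappa+1<6$. □

**Corollary 5.1.** *As $m$ and $p_{\max}/m$ tend to infinity, at any relative rate,*
$$R(m,p_{\max})=(\kappa+o(1))\,m\log\frac{p_{\max}}m.$$

*Proof.* By concavity, $\sum_i\log(1+p_i^*)\le m(L+1)$. Now combine Theorems 4.3 and 5.3, and let $\epsilon\to0$. □

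### 5.4. Discussion

By Theorems 4.2 and 5.1, as $m,L\to\infty$, our explicit algorithm saves about 28% of the worst-case evaluations of the best marginal-cost method. The gain is asymptotic, and we have not optimized the lower-order constants. At the sizes tested in [13], the baseline is the appropriate choice. For $m=200$ and $p_{\max}=100$, the first bound in Theorem 4.1 gives at most 800 evaluations, against the average of 199,886 reported there.

Our bounds concern evaluations, the measure used in [13, 15], rather than running time. If the demand distributions are tabulated, then (2) gives marginal costs directly, and the baseline is again preferable.

Two questions remain open: the exact value of $\kappa$, and the best leading constant for deterministic algorithms, which Theorems 4.1 and 5.2 place between $1/\log\varphi$ and $2$.
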